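# THE ALMOST SURE CONVERGENCE EXPONENT OF MONTE CARLO APPROXIMATIONS TO BAYESIAN ACTIONS FOR ANALYTIC LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the excess posterior expected loss of the Monte Carlo approximation to a Bayesian action. The action space is compact and subanalytic, and the weighted loss has a holomorphic extension whose envelope has a finite moment of order greater than two. Neither uniqueness of the Bayesian action nor a Hessian or growth condition is assumed. Two-parameter perturbations of the posterior define an exponent $\kappa^*>1$, which is rational or infinite and does not depend on the sampling distribution. If $\kappa^*$ is finite, the excess loss after $m$ draws is almost surely $O(m^{-\kappa^*/2}(\log m)^C)$. If $\kappa^*\le2$, it is almost surely not $O(m^{-\kappa^*/2})$. This determines the exponent whenever convergence is polynomially slower than $1/m$.

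Keywords: almost sure convergence; analytic loss; convergence rate; importance sampling; non-unique Bayesian actions; recurrence.

## 1. Introduction

Many Bayesian decision problems are solved by minimizing a simulated version of the posterior expected loss. Let $\Pi$ be a prior, $l_x$ the likelihood, $P_x$ the posterior, and $L(\theta,a)$ the loss of an action $a\in\mathcal A\subset\mathbf R^p$. Put
$$\rho(a)=\int L(\theta,a)l_x(\theta)\,d\Pi(\theta),\qquad r(a)=\rho(a)/M_x,\qquad M_x=\int l_x\,d\Pi .$$
Denote the minima by $\rho^*$ and $r^*$, and the set of minimizers (Bayesian actions) by $\mathcal A^*$. Draw $\theta_1,\theta_2,\dots$ independently from a distribution $H$ dominating $\Pi$, and let $w=l_x\,d\Pi/dH$. The Monte Carlo approximation $a_m$ is a minimizer of
$$\rho_m(a)=\frac1m\sum_{i=1}^mL(\theta_i,a)w(\theta_i). \tag{1.1}$$
With $w\equiv1$ this is also empirical risk minimization.

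Shao (1988) showed that $r(a_m)-r^*$ is almost surely $O(m^{-1}\log\log m)$ for a unique Bayesian action. Without uniqueness he obtained $o(m^{-1/2}(\log\log m)^{1/2})$ and pointed to the difficulty of finding the rate. Both results assume a positive definite Hessian at every Bayesian action. Later upper bounds combine uniform deviation bounds with growth conditions; see Banholzer, Fliege and Werner (2022), Escande (2023), and Nguyen, Westerhout and Guo (2026). Yang and Yuan (2026) relate local geometry to minimax risk in linear stochastic optimization. Watanabe (2009, 2010) treats singular analytic models, in distribution and in mean, under a renormalizability condition, and shows by example that other rates occur without it. To our knowledge, the almost sure exponent of a general degenerate problem has not been identified.

In this paper we identify it for analytic losses whenever it is slower than the regular one. The answer is a problem in Bayesian robustness. Perturb the posterior by an amount $\varepsilon$, leave two parameters of the perturbation free, and choose them to make the resulting Bayesian action as bad as possible. Let $\varepsilon^{\kappa^*}$ be the worst order of excess loss that occurs for an open set of such perturbations. Under Condition (A) below, if $\kappa^*\le2$, then
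$$\limsup_{m\to\infty}\frac{\log(r(a_m)-r^*)}{\log m}=-\frac{\kappa^*}2\quad\text{almost surely}. \tag{1.2}$$
If $\kappa^*>2$, convergence is polynomially faster than $1/m$, and we prove only an upper bound.

The number of free parameters is two because random walks are recurrent in two dimensions and transient in three. As a result, the almost sure rate can be much worse than the rate in distribution. Example 1 has a limit law at rate $1/m$ and almost sure exponent $2/3$. Recurrence plays a related role for the cluster points of Gibbs states in disordered mean-field models (Koskinen and Külske, 2025).

The main difficulty is that the functions $L(\theta,\cdot)$ usually span an infinite-dimensional space, to which subanalytic geometry does not apply directly. Section 2 replaces this space, at boundedly many points at a time, by a fixed finite-dimensional one. The use of Noetherianity for such reductions is familiar from Françoise and Yomdin (1997) and Watanabe (2009). Section 3 studies $\kappa^*$, and Section 4 proves the two bounds.

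Throughout, $x$ is fixed and $0<M_x<\infty$. The results hold for every choice of the minimizers $a_m$. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries

Write $X(a)=L(\theta,a)w(\theta)$ with $\theta\sim H$, and $\Delta=\rho-\rho^*$.

**Condition (A).**

(1) $\mathcal A$ is a nonempty compact subanalytic set, for example a compact set defined by finitely many analytic inequalities.

(2) $X$ extends, measurably in $\theta$, to a holomorphic function on a fixed open set $U\subset\mathbf C^p$ containing $\mathcal A$, and $E\sup_U|X|^q<\infty$ for some $q>2$.

We assume (A) from now on. "Definable" means globally subanalytic. We use analytic cell decomposition, definable choice, uniform finiteness and dimension theory as in van den Dries and Miller (1996), together with two further facts.

(D1) A definable function $t(\lambda)$ either vanishes for large $\lambda$, or satisfies $|t|\sim c\lambda^{-b}$ and $\lambda t'/t\to-b$ with $b$ rational. Only finitely many $b$ occur in a definable family (same reference).

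(D2) If a definable family of sets $B_\tau\subset\mathbf R^n$ decreases to the empty set as $\tau\to\infty$, its Gaussian measure is $O(\tau^{-c})$. To see this, map $\mathbf R^n$ onto a ball by $v\mapsto v/(1+|v|^2)^{1/2}$. The volume of the image is a polynomial in definable functions of $\tau$ and their logarithms (Comte, Lion and Rolin, 2000), and it tends to zero.

We now define the exponent. Let $I=[-1,1]^2$ and $\varphi=(\varphi_0,\varphi_1,\varphi_2)\in L^\infty(P_x)^3$. For $u\in I$ and small $\varepsilon>0$, define a perturbed posterior by
$$dP_{\varepsilon,u}\propto[1+\varepsilon(\varphi_0+u_1\varphi_1+u_2\varphi_2)]\,dP_x,$$
and put
$$F_\varphi(\varepsilon)=\max\{r(a)-r^*:\ a\text{ is a Bayesian action under }P_{\varepsilon,u}\text{ for some }u\in I\}.$$
This function is definable. Hence $F_\varphi(\varepsilon)\sim c\,\varepsilon^{\kappa(\varphi)}$, or else it vanishes for small $\varepsilon$ and we set $\kappa(\varphi)=\infty$.

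Call a finite number $\kappa$ a *stable exponent* if $\kappa(\varphi)=\kappa$ on a nonempty open subset of $L^\infty(P_x)^3$. Let
$$\kappa^*=\inf\{\kappa:\ \kappa\text{ is a stable exponent}\},\qquad\inf\emptyset=\infty. \tag{2.1}$$
This definition involves only the loss, the action space and the posterior.

It is convenient to parametrize the actions by tori. A compact subanalytic set is an analytic image of a compact analytic manifold (Bierstone and Milman, 1988, Theorem 0.1), and a cube is an analytic image of a torus. Hence there are a finite disjoint union $T$ of $p$-tori, a union $T_0$ of some of its components, and an analytic map from $T$ onto $\mathcal A$ that takes $T_0$ onto $\mathcal A^*$. We regard all functions of $a$ as functions on $T$.

The Fourier coefficients of $X$ are bounded by $e^{-2\alpha|\nu|}\sup_U|X|$ for some $\alpha>0$. Let $\mathcal B$ be the Hilbert space of real functions on $T$ with
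$$\|f\|^2=C\sum_\nu e^{2\alpha|\nu|}|\hat f(\nu)|^2<\infty,$$
summed over the components and normalized so that $\sup|f|\le\|f\|$. Let $\mathcal V_0=\{E[\varphi X]:\varphi\text{ bounded}\}$, and let $\mathcal V$ be its closure in $\mathcal B$. Then $X\in\mathcal V$ almost surely.

Let $\epsilon_i$ be auxiliary independent variables equal to $0$ or $2$ with equal probabilities. Put
$$Z_i=X_i-\epsilon_i\rho,\qquad g_m=m^{-1/2}\sum_{i=1}^mZ_i,\qquad\lambda_m=m^{-1/2}\sum_{i=1}^m\epsilon_i .$$
Then $a_m$ minimizes $\lambda_m\Delta+g_m$, and $\lambda_m/\sqrt m\to1$ almost surely. The $Z_i$ are centered, with covariance $E[X\otimes X]$. Let $g$ be a centered Gaussian element with this covariance. Its support is $\mathcal V$, and its Cameron–Martin space contains $\mathcal V_0$.

For $f\in\mathcal V$ and $\lambda>0$, define
$$G(\lambda,f)=\min_{T_0}f-\min_T(\lambda\Delta+f).$$
This function is 2-Lipschitz in $f$, is convex in $\lambda$, and decreases to zero as $\lambda\to\infty$. If $a$ minimizes $\lambda\Delta+f$, then $-\Delta(a)$ is a subgradient of $G(\cdot,f)$ at $\lambda$. Therefore, if $a'$ and $a''$ are minimizers at $\lambda'$ and $\lambda''$, where $\lambda''\le\lambda_1<\lambda_2\le\lambda'$, then
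$$\Delta(a')\le\frac{G(\lambda_1,f)-G(\lambda_2,f)}{\lambda_2-\lambda_1}\le\Delta(a''). \tag{2.2}$$

A *surface* is a continuous map $\mathbf f:I\to\mathcal V$. We identify a triple $(f_0,f_1,f_2)\in\mathcal V^3$ with the surface $f_0+u_1f_1+u_2f_2$. Put
$$\Phi_{\mathbf f}(\lambda)=\max_{u\in I}G(\lambda,\mathbf f(u)).$$

Let $Y=T\times T_0^3\times S^2\times(\mathbf R/2\pi\mathbf Z)^2$. For $y=(a,b_1,b_2,b_3,z,\beta)\in Y$, write $u=(\cos\beta_1,\cos\beta_2)$ and
$$W_{\mathbf f}(y)=\sum_{i=1}^3z_i^2\,\mathbf f(u)(b_i)-\mathbf f(u)(a),\qquad\Xi_{\lambda,\mathbf f}(y)=W_{\mathbf f}(y)-\lambda\Delta(a).$$

**Lemma 1.** (a) For a triple $\mathbf f$, either $\Phi_{\mathbf f}(\lambda)\sim c\lambda^{1-\kappa(\mathbf f)}$ with $\kappa(\mathbf f)>1$ rational, or $\Phi_{\mathbf f}$ vanishes for large $\lambda$, in which case we set $\kappa(\mathbf f)=\infty$. If $f_j=E[\varphi_jX]$, then $\kappa(\mathbf f)=\kappa(\varphi)$.

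(b) For a $C^1$ surface $\mathbf f$ and $\lambda>0$, the function $\Xi_{\lambda,\mathbf f}$ has a critical point $y$ with value $\Phi_{\mathbf f}(\lambda)$ such that
$$\Phi_{\mathbf f}(\lambda')\ge\Phi_{\mathbf f}(\lambda)-(\lambda'-\lambda)\Delta(a)\quad\text{for all }\lambda'>0. \tag{2.3}$$

**Proof.** (a) The function $\Phi_{\mathbf f}$ is definable and tends to zero by Dini's theorem, so (D1) applies. Bayesian actions under $P_{1/\lambda,u}$ are the minimizers of $\lambda\Delta+\mathbf f(u)$. The subgradient property gives
$$\lambda M_xF_\varphi(1/(2\lambda))\le\Phi_{\mathbf f}(\lambda)\le M_x\int_\lambda^\infty F_\varphi(1/s)\,ds,$$
which identifies the exponents.

(b) Choose $(a,\beta)$ to maximize
$$\min_{b\in T_0}[\mathbf f(u)(b)-\mathbf f(u)(a)-\lambda\Delta(a)].$$
Then (2.3) holds, and $a$ is a critical point of $\lambda\Delta+\mathbf f(u)$. Zero lies in the convex hull of the $\beta$-gradients of the bracket at the minimizing points $b$, since otherwise there would be a direction of increase. By Carathéodory's theorem, three such points $b_i$ suffice, with weights $z_i^2$. The resulting $y$ is critical in $a$, in $\beta$ and in each $b_i$. It is critical in $z$ because the three values $\mathbf f(u)(b_i)$ are equal. □

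The next lemma is the finite-dimensional reduction.

**Lemma 2.** There are a finite-dimensional space $V\subset\mathcal V_0$ and a finite cover of $T^6$ by closed coordinate cubes with the following property. For each cube $Q$ and each $h\in\mathcal V$, there is a smooth map $v_h:Q\to V$ such that:

(a) for $\mathbf a=(a_1,\dots,a_6)\in Q$, the functions $v_h(\mathbf a)$ and $h$ have the same derivatives of orders $0,1,2$ at every $a_i$;

(b) $\|v_h\|_{C^j(Q)}\le B_j\|h\|$ for every $j$, where $B_j$ does not depend on $h$.

**Proof.** Fix a point of $T^6$. For $h\in\mathcal V_0$, let $Jh(\mathbf a)$ be the vector of the derivatives in (a). These maps are holomorphic on a common complex neighborhood of the point, where they are bounded by $C\|h\|$. The ring of holomorphic germs is Noetherian. Thus the module generated by the germs $Jh$ is generated by finitely many of them, say $Jh_1,\dots,Jh_n$.

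By the theorem on division with bounds (Gunning and Rossi, 1965, Section II.D), there is a fixed polydisc on which $Jh=\sum c_iJh_i$, with holomorphic coefficients satisfying $\sup|c_i|\le C\|h\|$. Montel's theorem extends this representation to $h\in\mathcal V$.

Take $v_h(\mathbf a)=\sum\operatorname{Re}c_i(\mathbf a)\,h_i$ on a smaller real cube. Cauchy's estimates give (b). Cover $T^6$ by finitely many such cubes, and let $V$ be the span of all the $h_i$ used. □

Put $d=\dim V$ and $B=B_0$. Since $W_{\mathbf h}$ involves only four points of $T$, we obtain the following consequence.

(J) For each triple $\mathbf h\in\mathcal V^3$ and each $y\in Y$, there is $\mathbf v\in V^3$ with $\|\mathbf v\|\le B\|\mathbf h\|$ such that $W_{\mathbf v}$ and $W_{\mathbf h}$ have the same 2-jet at $y$.

**Lemma 3.** For each $m$, one can couple $g_m$ and $g$ so that $P(\|g_m-g\|>m^{-c})\le Cm^{-c}$.

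**Proof.** We may assume $q\le3$. Obtain $Z'$ from $Z\mathbf 1\{\|Z\|\le\sqrt m\}$ by deleting the Fourier coefficients of order above $(\log m)^2$ and centering. Then $E\|Z-Z'\|^2\le Cm^{-c}$. The same bound holds for the corresponding normalized sums, and for a Gaussian pair with the covariance of $(Z,Z')$.

The vector $Z'$ lies in a space of dimension $D=O((\log m)^{2p})$, and $m^{-1/2}E\|Z'\|^3\le Cm^{1-q/2}$. Yurinskii's coupling (Pollard, 2002, Section 10.4) places its normalized sum within $3\delta$ of the Gaussian counterpart, except with probability $Ce(1+|\log e|/D)$, where $e=Dm^{-1/2}E\|Z'\|^3\delta^{-3}$. Take $\delta$ to be a small negative power of $m$. □

**Lemma 4.** For all $\lambda>0$ and $0<\delta\le1$, with probability at least $1-C\delta^{5/2}$,
$$\sup_{h\in\mathcal V,\ \|h\|\le\delta}G(\lambda,g+h)\le\max_{v\in V,\ \|v\|\le B\delta}G(\lambda,g+v). \tag{2.4}$$
The constant $C$ does not depend on $\lambda$.

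**Proof.** Let $\Sigma$ be the set of $f\in\mathcal V$ for which $\lambda\Delta+f$ has four critical points with equal values whose evaluation functionals on $\mathcal V$ are affinely independent. Call such points *witnesses*. By Lemma 2, independence on $\mathcal V$ is equivalent to independence on $V$.

*Step 1.* We show that (2.4) holds if $\operatorname{dist}(g,\Sigma)>(1+B)\delta$. Fix $h$ with $\|h\|\le\delta$, and put
$$\psi(s)=\max\{G(\lambda,g+(1-s)h+v):v\in V,\ \|v\|\le B\delta s\},\qquad0\le s\le1.$$
Let $f$ be an argument attaining $\psi(s)$, where $s<1$. Then $f\notin\Sigma$.

Each of the two sets of minimizers in the definition of $G(\lambda,f)$ consists of critical points of $\lambda\Delta+f$ with equal values. The evaluation functionals on each set are therefore affine combinations of at most three of them. By Lemma 2, some $v'\in V$ with $\|v'\|\le B\delta$ agrees with $h$ on both sets.

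The directional derivative of a minimum is the minimum of the direction over the minimizers. Hence the derivative of $G(\lambda,\cdot)$ at $f$ in the direction $v'-h$ is zero. The continuous function $\psi$ thus has nonnegative lower right derivatives, and $\psi(0)\le\psi(1)$.

*Step 2.* It remains to show that $P(\operatorname{dist}(g,\Sigma)<\delta)\le C\delta^{5/2}$. We may assume $d\ge3$, since otherwise $\Sigma$ is empty. Write $g=g'+g''$, where the summands are independent Gaussian elements and $g'$ is nondegenerate on $V$. Condition on $g''=h$, and let $S=\{v\in V:h+v\in\Sigma\}$. Applying Lemma 2 at the witnesses shows that $\operatorname{dist}(g,\Sigma)<\delta$ implies $\operatorname{dist}(g',S)\le B\delta$.

For each cube $Q$, let $\mathcal I$ be the set of $(v,\mathbf a)\in V\times Q$ such that $a_1,\dots,a_4$ witness $v\in\Sigma$. These sets form a definable family in $\lambda$. Moreover, $S$ is the union of their images under
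$$\chi(v,\mathbf a)=v-v_h(\mathbf a).$$
For $R\ge1+\|h\|$, the part of $S$ of norm at most $R$ comes from $\|v\|\le(1+B)R$.

Fix $j=2(d+6p)$. The fibers of a bounded definable family are unions of boundedly many images of open unit cubes, of the dimension of the fiber, under maps of bounded $C^j$ norm (Pila and Wilkie, 2006, Corollary 5.2). Apply this after rescaling $v$ by $R$. In each resulting chart, $\chi$ has $C^j$ norm at most $CR$.

In a chart, differentiate the identities
$$(\lambda\Delta+h+\chi)(a_i)=(\lambda\Delta+h+\chi)(a_1),\qquad i=2,3,4.$$
Since the $a_i$ are critical points, we get $\dot\chi(a_i)=\dot\chi(a_1)$. These are three independent linear conditions, so $\chi$ has rank at most $d-3$.

By the quantitative Sard theorem (Yomdin, 1983), a map on an $n$-cube with rank at most $\nu\le n$ and $C^j$ norm at most $CR$ has an image covered by $C(R/\delta)^{\nu+(n-\nu)/j}$ balls of radius $\delta$. Here the exponent is at most $d-5/2$. The $B\delta$-neighborhood of this part of $S$ therefore has volume at most $CR^d\delta^{5/2}$. Summing over unit shells against the Gaussian density of $g'$, and then integrating over $g''$, proves the bound. □

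## 3. Stable exponents

We first show that a stable exponent survives small nonlinear deformations of the surface.

**Lemma 5.** For a finite number $\kappa$, the following are equivalent.

(a) $\kappa$ is a stable exponent.

(b) For some $\mathbf f\in\mathcal V^3$, the set $\{\mathbf v\in V^3:\kappa(\mathbf f+\mathbf v)=\kappa\}$ has positive Lebesgue measure.

(c) There are $\mathbf f\in\mathcal V^3$ and positive $c_1,c_2,\delta_0,\lambda_0$ such that
$$c_1\lambda^{1-\kappa}\le\Phi_{\mathbf f+\mathbf h}(\lambda)\le c_2\lambda^{1-\kappa},\qquad\lambda\ge\lambda_0, \tag{3.1}$$
for every surface $\mathbf h$ whose supremum norm and Lipschitz constant are at most $\delta_0$.

**Proof.** The map $\varphi\mapsto E[\varphi X]$ is continuous, has dense range in $\mathcal V$, and has a linear right inverse on $V$. Hence (c) implies (a), and (a) implies (b).

Assume (b), so that $\kappa$ is rational. Let $N(\lambda,t)$ be the set of $\mathbf v\in V^3$ for which $t$ is a critical value of $\Xi_{\lambda,\mathbf f+\mathbf v}$. Each of these analytic functions has finitely many critical values. Thus, for each $\lambda$, we have $\dim N(\lambda,t)<3d$ except for boundedly many $t$.

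By definability, for all but finitely many $c>0$ we have $\dim N(\lambda,c\lambda^{1-\kappa})<3d$ for all large $\lambda$. For such $c$, the limit points of these sets as $\lambda\to\infty$ form a null set. Indeed, they lie in the frontier of a definable set of pairs $(1/\lambda,\mathbf v)$ of dimension at most $3d$.

Choose two such constants $c_1<c_2$ so that
$$c_1<\lim_{\lambda\to\infty}\lambda^{\kappa-1}\Phi_{\mathbf f+\mathbf v}(\lambda)<c_2$$
on a set of $\mathbf v$ of positive measure. Pick one of these $\mathbf v$ outside the two null sets, and absorb it into $\mathbf f$. There are then $\delta_1$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$, (3.1) holds with $\mathbf h=0$, and neither $c_i\lambda^{1-\kappa}$ is a critical value of $\Xi_{\lambda,\mathbf f+\mathbf v}$ for any $\mathbf v\in V^3$ with $\|\mathbf v\|\le\delta_1$.

Let $\mathbf h$ be a surface of sufficiently small $C^1$ norm. By Lemma 1, $\Phi_{\mathbf f+\mathbf h}(\lambda)$ is the value of $\Xi_{\lambda,\mathbf f+\mathbf h}$ at a critical point $y$. Replace $\mathbf h$ by its tangent affine map at the corresponding $u$, and then by the triple $\mathbf v$ supplied by (J). This does not change the 1-jet at $y$, and $\|\mathbf v\|\le\delta_1$. Therefore $\Phi_{\mathbf f+\mathbf h}(\lambda)\ne c_i\lambda^{1-\kappa}$.

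The same argument applies to $s\mathbf h$ for $0\le s\le1$. Continuity in $s$ gives (3.1). Lipschitz surfaces are handled by mollification. □

Call a centered Gaussian element $\mathbf g$ of $\mathcal V^3$ *admissible* if its Cameron–Martin space contains $V^3$.

**Lemma 6.** Let $\mathbf g$ be admissible. There are a finite set $\Gamma\subset\mathbf Q$ and a constant $K\ge1$ with the following property. For $\lambda\ge\tau\ge1$, with probability at least $1-C\tau^{-c}$, every critical point $y$ of $\Xi_{\lambda,\mathbf g}$, with value $t$, satisfies
$$\lambda\Delta(a)\le K|t|,\qquad\text{and}\qquad t=0\ \text{ or }\ \tau^{-1}\le\lambda^b|t|\le\tau\ \text{ for some }b\in\Gamma. \tag{3.2}$$

**Proof.** *Step 1.* We remove redundant parameters. Let $\Psi$ be the map on $Y$ whose coordinates are $\Delta(a)$ and the functions $W_{\mathbf v}$, with $\mathbf v$ running through a basis of $V^3$. By (J), a tangent vector that annihilates these $W_{\mathbf v}$ annihilates every $W_{\mathbf h}$, $\mathbf h\in\mathcal V^3$.

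Partition $Y$ into finitely many definable analytic submanifolds $S$ on which $\Psi$ has constant rank. On each $S$, the function $\Xi_{\lambda,\mathbf g}$ locally factors through $\Psi$. Its value, and the property of being critical on $S$, are therefore constant on each connected component of a fiber of $\Psi|_S$.

By cell decomposition and definable choice, there is a definable subset of $S$ meeting each such component in a nonempty finite set. Partition it into analytic cells $M$ on which $\Psi$ has constant rank, and hence is an immersion. Every critical point on $Y$ now yields a critical point on some $M$ with the same $t$ and $\Delta(a)$.

Such a point lies in the open subset $M^\circ$ on which the functions $W_{\mathbf v}$ alone give an immersion. At any other point, some tangent vector annihilates $W_{\mathbf g}$ but not $\Delta(a)$.

*Step 2.* We compare $\mathbf g$ with a finite-dimensional Gaussian vector. Let $\mathbf g'$ be a large fixed multiple of a standard normal vector in $V^3$. By (J) and admissibility, every linear functional $\ell$ of the 2-jet at any $y$ satisfies
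$$\operatorname{Var}\ell(W_{\mathbf g})\le\operatorname{Var}\ell(W_{\mathbf g'})\le C\operatorname{Var}\ell(W_{\mathbf g}).$$
Thus the 2-jets of $\Xi_{\lambda,\mathbf g}$ and $\Xi_{\lambda,\mathbf g'}$ at a point of $M^\circ$ have the same mean and the same affine support. On that support, the density of the first is at most a constant times the density of the second. The constant is uniform in $y$ and $\lambda$.

Both fields are smooth and have nondegenerate Gaussian gradients on $M^\circ$. Their critical points are almost surely nondegenerate, and the Kac–Rice formula applies (Azaïs and Wschebor, 2009, Chapter 6). It gives the expected number of critical points violating (3.2) as
$$\int_{M^\circ}E\big[|\det\nabla^2\Xi(y)|\,\mathbf 1\{(3.2)\text{ fails}\}\ \big|\ \nabla\Xi(y)=0\big]\,p_{\nabla\Xi(y)}(0)\,dy.$$
For a zero-dimensional cell, this is simply the probability of failure. The density comparison bounds this expectation for $\mathbf g$ by a constant times the one for $\mathbf g'$. For $\mathbf g'$, the number of isolated critical points is uniformly bounded, by definability. It therefore suffices to bound the probability of a violation on some $M^\circ$ for $\mathbf g'$.

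*Step 3.* For $\mathbf v\in V^3$, the critical values of $\Xi_{\lambda,\mathbf v}$ on the sets $M^\circ$ are the values of finitely many definable functions of $(\lambda,\mathbf v)$. Let $\Gamma$ be their finite set of exponents from (D1), and take $K\ge1$ larger than every $|b|$, $b\in\Gamma$.

For fixed $\mathbf v$ and sufficiently large $\tau$, (3.2) holds for all $\lambda\ge\tau$. The second part is immediate. If the first part failed for arbitrarily large $\lambda$, definable choice would give a curve of violating critical points. Its values would satisfy $t'(\lambda)=-\Delta(a(\lambda))$, contradicting (D1).

The sets of $\mathbf v$ for which (3.2) fails for some $\lambda\ge\tau$ thus form a definable family decreasing to the empty set. Apply (D2). □

**Theorem 1.** Assume (A). There are only finitely many stable exponents, and they are rational numbers greater than one. In particular, $\kappa^*$ is infinite or is itself a stable exponent. Moreover, if $\mathbf g$ is admissible and $\kappa\le\kappa^*$ is finite, then
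$$P\big(\Phi_{\mathbf g}(\lambda)>\tau\lambda^{1-\kappa}\big)\le C\tau^{-c},\qquad1\le\tau\le\lambda^c. \tag{3.3}$$

**Proof.** Take $\Gamma$ and $K$ from Lemma 6, and let $\vartheta=1+1/(2K)$. Choose $0<\eta<1$ so that distinct elements of $\Gamma$ differ by at least $3\eta$. For $1\le\tau\le\lambda^\eta$, apply Lemma 6 at all the pairs
$$\lambda^{(i)}=\vartheta^i\lambda,\qquad\tau^{(i)}=\vartheta^{\eta i}\tau,\qquad i\ge0.$$
Its conclusions hold simultaneously with probability at least $1-C\tau^{-c}$. On this event, (2.3) and (3.2) give
$$\tfrac12\Phi_{\mathbf g}(\lambda^{(i)})\le\Phi_{\mathbf g}(\lambda^{(i+1)})\le\Phi_{\mathbf g}(\lambda^{(i)}).$$

Suppose that $\lambda$ is large and $\Phi_{\mathbf g}(\lambda)>0$. The intervals in (3.2) belonging to different $b$ are then too far apart for consecutive values to pass from one to another. Hence the same $b\in\Gamma$ applies for every $i$, and $|\kappa(\mathbf g)-1-b|\le\eta$.

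Take $\tau=\lambda^\eta$, let $\lambda\to\infty$, and then let $\eta\to0$. This shows that $\kappa(\mathbf g)\in(1+\Gamma)\cup\{\infty\}$ almost surely. Returning to fixed $\eta$, we conclude that, almost surely on the event above, either $\Phi_{\mathbf g}(\lambda)=0$, or $b=\kappa(\mathbf g)-1$ and
$$\Phi_{\mathbf g}(\lambda)\le\tau\lambda^{1-\kappa(\mathbf g)}.$$

If $\kappa(\mathbf g)$ takes a finite value with positive probability, so does $\kappa(\mathbf g+\mathbf v)$ for every $\mathbf v\in V^3$, by the Cameron–Martin theorem. By Fubini's theorem, that value satisfies Lemma 5(b), and is stable. Thus $\kappa(\mathbf g)\ge\kappa^*$ almost surely. This proves (3.3), since bounded $\lambda$ can be absorbed into $C$.

Finally, let $\mathbf g$ consist of three independent copies of $g$. Its support is $\mathcal V^3$. By Lemma 5(c), it takes every stable exponent with positive probability. The stable exponents therefore lie in the finite set $1+\Gamma$, and they exceed one by Lemma 1. □

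## 4. Convergence rate of Monte Carlo approximations

The upper bound requires passing from a random square to a full neighborhood. We use Vitushkin's argument on the faces of a cube (see Yomdin and Comte, 2004).

**Lemma 7.** Let $\kappa\le\kappa^*$ be finite. For large $\lambda$, small $\delta$ and $1\le\tau\le\lambda^c$,
$$P\Big(\sup_{h\in\mathcal V,\ \|h\|\le\delta}G(\lambda,g+h)>3\tau\lambda^{1-\kappa}\Big)\le C\tau^{-c}+C\delta^{5/2}(\log\lambda)^C. \tag{4.1}$$

**Proof.** Put $t=\tau\lambda^{1-\kappa}$. Draw $e_1,\dots,e_d$ as independent standard normal vectors in $V$. With probability at least $1/2$, their matrix and its inverse have norms at most a constant $C_0$. The triple formed by $g$ and two such vectors is admissible. By (3.3) and Markov's inequality, we can fix a basis satisfying these norm bounds such that
$$P\Big(\max_{|u_i|\le1}G\Big(\lambda,g+\sum_{i\in D}u_ie_i\Big)>t\Big)\le C\tau^{-c}\quad\text{whenever }|D|\le2. \tag{4.2}$$

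Let $Q=\{\sum u_ie_i:|u_i|\le C_0B\delta\}$. By Lemma 4, it suffices to bound the probability that $G>3t$ somewhere on $g+Q$. We may also assume $\|g\|\le\lambda$.

Define $\tilde G(f)$ as $G(\lambda,f)$ with $\Delta$ and $f$ replaced by their Fourier sums of order $\lceil(\log\lambda)^2\rceil$. For large $\lambda$, we have $|\tilde G-G|<t$ on $g+Q$. Let $E=\{f:\tilde G(f)\ge2t\}$.

On any affine subspace of dimension at most $d$, the closed set $E$ is described by a first-order formula with boundedly many variables and polynomials, of degree $O((\log\lambda)^2)$. It therefore has at most $(\log\lambda)^C$ connected components there, by cylindrical decomposition (Basu, Pollack and Roy, 2006, Chapter 11).

If $g+Q$ meets $E$, choose a face of least dimension that meets $E$. There are boundedly many faces to consider.

*Case 1. The dimension is at most two.* The event in (4.2) then occurs with $g$ shifted by the center of the corresponding face of $Q$. This shift has bounded Cameron–Martin norm. The Cameron–Martin formula and the Cauchy–Schwarz inequality bound the probability by $C\tau^{-c}$, with a smaller $c$.

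*Case 2. The dimension is $j\ge3$.* The boundary of the face misses $E$. The face therefore contains an entire component of the intersection of $E$ with its affine span. Condition on $g$ modulo the directions of the face. This fixes the affine span, and the remaining $j$ coordinates of $g$ have a bounded density. The face contains a given component with conditional probability at most $C\delta^j$. The total is at most $C\delta^3(\log\lambda)^C$. □

**Theorem 2.** Assume (A), and let $\kappa\le\kappa^*$ be finite. There is a constant $C$ such that, almost surely,
$$r(a_m)-r^*=O\big(m^{-\kappa/2}(\log m)^C\big).$$

**Proof.** Let $N=2^j$ and $\lambda=\sqrt N/4$. Almost surely, for large $j$, (2.2) gives
$$\Delta(a_m)\le G(\lambda,g_m)/\lambda,\qquad N\le m\le2N. \tag{4.3}$$

Put $s=\lceil(\log N)^A\rceil$ and $\delta=s^{-9/20}$, where $A$ will be chosen below. Divide $[N,2N]$ into $s$ intervals of length at most $2N/s$, with integer left endpoints $m_i$. On the $i$th interval,
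$$\|g_m-g_{m_i}\|\le\frac2s\|g_{m_i}\|+N^{-1/2}\Big\|\sum_{m_i<l\le m}Z_l\Big\|.$$
By Ottaviani's inequality, Lemma 3 and the Gaussian tail bound, the maximum of this expression exceeds $\delta/2$ with probability at most $C\exp(-cs^{1/10})+CN^{-c}$.

Apply Lemma 3 at each $m_i$, followed by Lemma 7 with $\tau=(\log N)^{A'}$. We obtain
$$P\Big(\max_{N\le m\le2N}G(\lambda,g_m)>3\tau\lambda^{1-\kappa}\Big)\le Cs\big[\tau^{-c}+\delta^{5/2}(\log N)^C+e^{-cs^{1/10}}+N^{-c}\big].$$
Here $s\delta^{5/2}=s^{-1/8}$, and the power of $\log N$ does not depend on $A$ or $A'$. Choose $A$, and then $A'$, so large that the right side is $O(j^{-2})$. The Borel–Cantelli lemma and (4.3) complete the proof. □

For the lower bound, we extract a planar simple random walk from the sample. The extraction is a version of the Bernoulli part decomposition of McDonald (1979). No density or nonlattice assumption is needed.

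**Theorem 3.** Assume (A) and $\kappa^*\le2$. Then, almost surely,
$$\limsup_{m\to\infty}m^{\kappa^*/2}\,[r(a_m)-r^*]=\infty.$$

**Proof.** Write $\kappa=\kappa^*$. By Theorem 1 and Lemma 5, there is a triple $\mathbf f=(f_0,f_1,f_2)$ satisfying (3.1). Choose $A>1$ with $c_2A^{1-\kappa}\le c_1/2$, and put
$$D_m(f)=G(2\sqrt m,f)-G(2A\sqrt m,f).$$
By (2.2), we have $\Delta(a_m)\ge D_m(g_m)/(2A\sqrt m)$ for all large $m$. It suffices to find $c_3>0$ such that, for every sufficiently large $M$,
$$D_m(g_m)\ge c_3M^\kappa m^{(1-\kappa)/2}\quad\text{infinitely often, almost surely}. \tag{4.4}$$

*Step 1. The planar walk.* Let $\eta=\delta_0/3$. By the central limit theorem in $\mathcal V$, we can fix $s$ so that the law $\mu$ of $g_s$ charges the four open balls of radius $\eta$ about $\pm f_1$ and $\pm f_2$. Let $\mu_l^\pm$ be its conditional laws on these balls. For small $\alpha_0>0$, we can write
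$$\mu=\alpha_0(\mu_1^++\mu_1^-+\mu_2^++\mu_2^-)+(1-4\alpha_0)\mu_0,\qquad(1-4\alpha_0)\mu_0\ge\mu/2.$$

Generate the normalized sums of consecutive blocks of $s$ terms as follows. Give the blocks independent types $0,1,2$, with probabilities $1-4\alpha_0$, $2\alpha_0$, $2\alpha_0$. A block of type 0 receives a value drawn from $\mu_0$. A block of type $l\ge1$ receives a fair sign and takes the next unused value from an independent i.i.d. list with law $\mu_l^+$ or $\mu_l^-$, according to that sign. The block values are then i.i.d. with law $\mu$.

Call the types, the type 0 values and the four lists the *environment*. It is independent of the signs. Among the first $n$ blocks, let $N_l(n)$ be the number of type $l$, and let $J_l(n)$ be the sum of their signs. With $m=sn$ and $J=(J_1,J_2)$,
$$g_m=n^{-1/2}S_n(J(n)),$$
where the function $S_n$ is determined by the environment. It is defined at the lattice points $j$ with $|j_l|\le N_l(n)$ and $j_l\equiv N_l(n)\pmod2$.

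Increasing $j_l$ by two adds one value from the positive list and removes one from the negative list. Extend $S_n$ by linear interpolation in each coordinate. Then
$$S_n(j)-j_1f_1-j_2f_2\quad\text{is }\eta\text{-Lipschitz in each coordinate}. \tag{4.5}$$

*Step 2. A target for the walk.* Call the environment *good at $n$* if $N_1(n),N_2(n)\ge\alpha_0n$ and
$$\big\|S_n(0)/(M\sqrt n)-f_0\big\|\le\eta.$$
This has probability bounded away from zero for large $n$. Indeed, $(g_m,J(n)/\sqrt n)$ has a centered Gaussian limit. Its support contains $\mathcal V\times\{0\}$, because the type 0 component dominates $\mu/2$. Every neighborhood of $(Mf_0,0)$ thus has positive limiting probability, and $\|S_n(J(n))-S_n(0)\|\le C|J(n)|$.

If the environment is good and $n$ is large, (4.5) shows that the surface
$$u\mapsto S_n(M\sqrt n\,u)/(M\sqrt n)$$
differs from $\mathbf f$ by a surface permitted in (3.1). Apply the lower bound in (3.1) at $2\sqrt m/M$ and the upper bound at $2A\sqrt m/M$. Since $G(\lambda,Mf)=MG(\lambda/M,f)$, there is $u\in I$ with
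$$D_m\big(n^{-1/2}S_n(M\sqrt n\,u)\big)\ge2^{-\kappa}c_1M^\kappa m^{(1-\kappa)/2}.$$

Rounding $M\sqrt n\,u$ to a lattice point changes the left side by at most $Cm^{-1/2}$, where $C$ does not depend on $M$. Since $\kappa\le2$, this is at most half the right side when $M$ is large. Hence there is a lattice point $j^{(n)}$, measurable with respect to the environment, whose coordinates are at most $M\sqrt n+1$ in absolute value, such that $J(n)=j^{(n)}$ implies the inequality in (4.4) with $c_3=2^{-\kappa-1}c_1$.

*Step 3. Recurrence.* Let $E_n$ be the event that the environment is good at $n$ and $J(n)=j^{(n)}$. Given the environment, $J_1(n)$ and $J_2(n)$ are independent sums of fair signs. The binomial local limit theorem gives
$$c/n\le P(E_n)\le C/n$$
for large $n$, with constants that may depend on $M$. For $n'>n$, independence of the later signs gives
$$P(E_n\cap E_{n'})\le\frac Cn\,E\prod_{l=1}^2[1+N_l(n')-N_l(n)]^{-1/2}\le\frac C{n(n'-n)}.$$

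Up to time $N$, the sum of the $P(E_n)$ is at least $c\log N$, and the sum of the pair probabilities is at most $C(\log N)^2$. By the lemma of Kochen and Stone (1964), $E_n$ occurs infinitely often with positive probability. The event in (4.4) is invariant under finite permutations of the $Z_i$. It therefore has probability one by the Hewitt–Savage law. □

**Corollary 1.** Assume (A). If $\kappa^*\le2$, then (1.2) holds, with the same rational exponent for every $H$ satisfying (A). The almost sure bound $r(a_m)-r^*=O(m^{-1}(\log m)^C)$ holds for some $C$ if and only if $\kappa^*\ge2$.

**Remark.** Suppose that $\mathcal A$ is closed, subanalytic and unbounded, and that (A)(2) holds on each of its compact subsets. Assume also the hypotheses of Theorem 1 or Theorem 2 of Shao (1988). Then $\mathcal A^*$ is bounded, and $a_m$ eventually lies in any closed ball containing $\mathcal A^*$ in its interior. Our results apply with $\kappa^*$ computed on the intersection of $\mathcal A$ with that ball.

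We close with three examples. In each, the posterior is standard normal and $H=P_x$. Bars denote Monte Carlo averages.

**Example 1.** Let $\theta=(\xi,\zeta)\in\mathbf R^j\times\mathbf R$ and $a=(e,s,t)\in S^{j-1}\times[-1,1]^2$. Take
$$L(\theta,a)=|\xi|+|\zeta|+(1-t^2)\,e\cdot\xi+\zeta st+s^4.$$
Then $r(a)-r^*=s^4$. Minimizing successively over $e$, $t$ and $s$ gives, for large $m$,
$$r(a_m)-r^*=\min\left\{\frac{\bar\zeta^4}{64|\bar\xi|^2},\ \Big(\frac{|\bar\zeta|}4\Big)^{4/3}\right\}. \tag{4.6}$$
For every $j$, the quantity $m[r(a_m)-r^*]$ has a nondegenerate limit distribution. Formula (4.6) also holds under a perturbed posterior, with its means in place of the averages.

If $j\le2$, two free parameters can cancel the mean of $\xi$ for an open set of perturbations. Thus $\kappa^*=4/3$, and the almost sure exponent is $2/3$.

If $j\ge3$, such cancellation is possible only on a nowhere dense set, and $\kappa^*=2$. The test of Dvoretzky and Erdős (1951) gives
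$$\liminf_{m\to\infty}\sqrt m\,|\bar\xi|\,(\log m)^{1/(j-2)}=0.$$
By independence and the zero-one law, $\sqrt m\,|\bar\zeta|\ge1$ infinitely often along a subsequence realizing this limit. Hence $r(a_m)-r^*$ exceeds $m^{-1}(\log m)^{2/(j-2)}$ infinitely often. The logarithmic factor in Theorem 2 therefore cannot in general be replaced by a power of $\log\log m$. We do not determine its best power.

**Example 2.** Let $\mathcal A=[0,1]$ and $L=|\theta|+\theta a^i+a^j$, where $j>i\ge1$ are integers. Then $\kappa^*=j/(j-i)$. Thus every rational number greater than one occurs.

**Example 3.** The restriction $\kappa^*\le2$ in Theorem 3 cannot be dropped. Let $\theta=(\xi,\zeta)\in\mathbf R^2\times\mathbf R$, and take
$$\mathcal A=\{(e,0):|e|=1\}\cup\{(0,s):0\le s\le1\},\qquad L=|\xi|+|\zeta|+e\cdot\xi+\zeta s^2+s^3.$$
Two parameters can cancel the mean of $\xi$, which gives $\kappa^*=3$. However, a positive excess loss requires $|\bar\xi|\le|\bar\zeta|^3$, an event of probability $O(m^{-2})$. Almost surely, $a_m$ is an exact Bayesian action for all large $m$.
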